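# Least Error Bounds for Translation-Invariant Systems of Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let finitely many linear inequalities, with constant coefficients and right-hand sides, be imposed at every point of $\mathbb Z^d$ on a bounded unknown function. Suppose that the system is consistent, and let $\tau_*$ be its least error bound in the supremum norm. We prove that $\tau_*<\infty$ if and only if two submatrices of the Fourier symbol have constant rank. In that case the $l_p$ error bounds of the $N$-periodic systems are bounded in $N$ and $p$; otherwise they grow at least linearly in $N$. For rational data this criterion is decidable, but $\tau_*$ cannot be computed in general. If $d\ge2$, its finite positive values are exactly the positive left-computably enumerable reals. Even for $d=1$, no algorithm approximates it within a constant factor.

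**Mathematics Subject Classifications.** 90C05, 90C48, 03D35.

**Key words.** Hoffman's error bound, infinite system of linear inequalities, constant rank, computability.

## 1. Introduction

Let $E$ be the space of bounded functions $x:\mathbb Z^d\to\mathbb R^n$ with the norm $\|x\|=\sup_t|x(t)|$, where $|\cdot|$ is the maximum norm. Given $c\in\mathbb R^m$ and real $m\times n$ matrices $A_s$ ($s\in\mathbb Z^d$), all but finitely many of them zero, consider the system

$$(Ax)(t):=\sum_s A_s\,x(t+s)\le c,\qquad t\in\mathbb Z^d. \tag{1}$$

Constrained linear dynamics, periodic networks and discretized differential inequalities lead to such systems. Suppose that the solution set $S\subset E$ is nonempty, and put $\phi(x)=\sup_{i,t}\,((Ax)_i(t)-c_i)$. The least error bound $\tau_*\in[0,\infty]$ is the infimum of the numbers $\tau\ge0$ for which

$$\operatorname{dist}(x,S)\le\tau[\phi(x)]_+\qquad\forall x\in E. \tag{2}$$

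Two basic facts are known for a finite system $\langle a_i^*,x\rangle\le c_i$. The first is Hoffman's theorem [10] that $\tau_*$ is finite. The second is the formula of Zheng and Ng [17, Theorem 2.3], valid in any normed space when the solution set is nonempty and proper:

$$\tau_*=1/\min\{\gamma_D: D\in\mathcal W\}. \tag{3}$$

Here $\gamma_D$ is the least norm in the convex hull of $\{a_i^*:i\in D\}$. The family $\mathcal W$ consists of the maximal linearly independent index sets $D$ with their property (W): for all small $\delta>0$, the solutions of $\langle a_i^*,x\rangle=c_i+\delta$ ($i\in D$) violate no inequality by more than $\delta$. Thus $\tau_*$ is obtained by a finite computation.

We determine what becomes of these two facts for (1). Theorem 2.1 gives a necessary and sufficient condition for $\tau_*<\infty$, which is decidable for rational data. The same condition determines whether the finite periodic versions of (1) have Euclidean error bounds independent of their size. The second fact has no counterpart. By Theorem 2.3, for rational data and $d\ge2$, the finite positive values of $\tau_*$ are precisely the positive reals

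$$\sup_j q_j,\qquad (q_j)\text{ a computable sequence of rationals}.$$

These are called *left-computably enumerable* (left-c.e.), and many of them are not computable. Theorem 2.4 rules out approximation algorithms even for $d=1$.

Other constants for finite systems were given by Güler, Hoffman and Rothblum [8], Burke and Tseng [2], and Peña, Vera and Zuluaga [14]. In infinite dimensions, Robinson [15] obtained an error bound from a Slater point and a bounded solution set. Ioffe [11] treated finitely many inequalities together with an operator equation of closed range. Theorem 2.1 assumes none of these conditions. Its proof uses Robinson's argument and, as in Peña [13], separates the implicit equalities from the other rows. Related results in the linear theory are the constant rank criterion for differential operators (see [7]) and the independence of $p$ in $l_p$-stability [1].

Theorem 2.3 is modelled on the description by Hochman and Meyerovitch [9] of the entropies of shifts of finite type; compare also the undecidability of the spectral gap [4]. We borrow the encoding of logical rules by linear inequalities from [5], and the simulation of machines by piecewise linear maps from [16]. The difficulty here is that the constraints are convex and identical at all sites, with no initial or boundary condition to start a computation.

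Three examples with $d=1$ illustrate Theorem 2.1. The system $x(t+1)-x(t)\le1$ has a Slater point but no error bound. The system $x(t+1)\le x(t)$, $|x(t)|\le1$ has a bounded solution set but no error bound. Its $N$-periodic version has least error bound $(N-1)/2$ for $N\ge3$, so the linear growth in the theorem cannot be improved. Finally, the control system

$$z(t+1)=Fz(t)+Gu(t),\qquad |z(t)|\le1,\quad |u(t)|\le1$$

has an error bound if and only if $[\,e^{i\theta}\mathrm{Id}-F,\ G\,]$ has full row rank for every real $\theta$.

## 2. Main Results

From now on $\emptyset\ne S\ne E$, $I=\{1,\dots,m\}$ and $r=\max\{|s|:A_s\ne0\}$. For a matrix, $|\cdot|$ is the operator norm induced by the maximum norm. A subscript $G\subset I$ selects rows. Vectors are identified with constant functions, and a scalar added to a vector is added to every coordinate.

Let $E_N$ be the space of functions with period $N$ in each variable, and let $S_N=S\cap E_N$. For $1\le p\le\infty$, let $\|\cdot\|_p$ be the $l_p$-norm of all coordinates over one period. Denote by $\tau_p(N)$ the least $\tau\ge0$ such that

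$$\operatorname{dist}_p(x,S_N)\le\tau\,\|[Ax-c]_+\|_p\qquad\forall x\in E_N.$$

The set $S$ is convex, translation-invariant and closed under bounded pointwise limits. If $y\in S$, the averages of $y(\cdot+Nj)$ over $j\in\{1,\dots,k\}^d$ have a pointwise limit along a subsequence of $k$. This limit lies in $S_N$, and is within $\|x-y\|$ of any $x\in E_N$. Hence

$$\operatorname{dist}(x,S_N)=\operatorname{dist}(x,S)\qquad\forall x\in E_N. \tag{4}$$

Define the symbol $\hat A(\theta)=\sum_sA_se^{i\langle s,\theta\rangle}$ for $\theta\in\mathbb R^d$. The case $N=1$ shows that (1) is consistent exactly when the finite system

$$\hat A(0)\xi\le c,\qquad \xi\in\mathbb R^n, \tag{5}$$

is consistent.

**DEFINITION 2.1.** Let $J$ be the set of rows which hold with equality at every solution of (5). Let $K$ be the corresponding set for the system $\hat A(0)\xi\le0$. System (1) has *property (R)* if

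(i) $\operatorname{rank}\hat A_J(\theta)$ does not depend on $\theta$, and

(ii) $\operatorname{rank}\hat A_K(\theta)$ does not depend on $\theta$.

A matrix without rows has rank zero.

**THEOREM 2.1.** *The following statements are equivalent.*

(a) $\tau_*<\infty$.

(b) *System (1) has property (R).*

(c) $\sup\{\tau_p(N):N\ge1,\ 1\le p\le\infty\}<\infty$.

*If they fail, there is $a>0$ such that $\tau_p(N)\ge aN$ for all $p$ and all sufficiently large $N$.*

Section 3 contains the proof. It uses the following link with formula (3).

**THEOREM 2.2.** $\tau_*=\sup_N\tau_\infty(N)=\lim_{N\to\infty}\tau_\infty(N)$. *If $\tau_*<\infty$, every point of $S$ is a pointwise limit of periodic solutions.*

*Proof.* By (4), $\tau_\infty(N)\le\tau_*$. Suppose that $\tau:=\liminf\tau_\infty(N)$ is finite. Let $x\in E$, $\delta=[\phi(x)]_+$, and let $\xi$ solve (5). Choose an $8/N$-Lipschitz function $\psi:\mathbb Z^d\to[0,1]$ equal to $1$ for $|t|\le N/8$ and to $0$ for $|t|\ge N/4$. Uniformly on $\mathbb Z^d$,

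$$A(\xi+\psi(x-\xi))=(1-\psi)A\xi+\psi Ax+O(1/N)\le c+\delta+O(1/N).$$

Let $x_N$ be $\xi$ plus the sum of all translates of $\psi(x-\xi)$ by $N\mathbb Z^d$. For $N>4r$, each inequality involves at most one translate. So there is $y_N\in S_N$ with

$$\|x_N-y_N\|\le\tau_\infty(N)(\delta+O(1/N)).$$

Since $x_N\to x$ pointwise, a subsequence of $(y_N)$ converges pointwise to some $y\in S$ with $\|x-y\|\le\tau\delta$. Thus $\tau_*\le\tau$. The case $\delta=0$ gives the last assertion. □

Call (1) *rational* if $c$ and all the $A_s$ have rational entries.

**THEOREM 2.3.** *Let $d\ge2$. A positive real number is the least error bound of a rational system (1) if and only if it is left-c.e. The system can be chosen with $c=0$ and with a constant solution satisfying every inequality strictly.*

**THEOREM 2.4.** *From a two-counter machine and an integer $L\ge1$ one can compute a rational system*

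$$A_0x(t)+A_1x(t+1)\le c,\qquad t\in\mathbb Z,$$

*with property (R) and with $m,n$ independent of $L$, such that for every $p\in[1,\infty]$*

$$\sup_N\tau_p(N)\le1\ \text{ if the machine never halts},\qquad \sup_N\tau_p(N)\ge L\ \text{ if it halts}.$$

These theorems are proved in Sections 4 and 5.

**COROLLARY 2.1.** (i) *There is a rational system on $\mathbb Z^2$ whose least error bound is finite and not computable.*

(ii) *Let $F$ be a computable function with positive integer values. No algorithm produces, for every rational system on $\mathbb Z$ with property (R), a rational $\tau$ such that $\tau_*\le\tau\le F(m,n)\tau_*$.*

*Proof.* For (i), apply Theorem 2.3 to Chaitin's halting probability [3], which is left-c.e. and not computable. For (ii), take $L>F(m,n)$ and $p=\infty$ in Theorem 2.4. By Theorem 2.2, such an algorithm would decide whether a two-counter machine halts, which is impossible [12]. □

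The constants of [2] and [8] behave differently. They are obtained from (3) by admitting all linearly independent sets $D$. Let $\gamma$ be the infimum of $\gamma_D$ over all nonempty finite independent sets of the functionals $x\mapsto(Ax)_i(t)$.

**PROPOSITION 2.1.** *For rational systems, $\gamma$ can be computed from the data to any prescribed absolute accuracy.*

*Proof.* Let $\gamma(M)$ be the minimum over the independent sets $D\subset I\times\{1,\dots,M\}^d$. It is found by finitely many linear programs. Put $b=\sum_s|A_s|$ and $\kappa=2dr/M$, and suppose that $\kappa<1$.

Take any finite independent $D$ and convex weights attaining $\gamma_D$. Tile $\mathbb Z^d$ by cubes of side $M$, and discard the pairs $(i,t)$ with $t$ within distance $r$ of another cube. For some translate of the tiling, the discarded weight is at most $\kappa$. The remaining functionals from different cubes have disjoint supports, so the norms of their weighted sums add. Therefore $(1-\kappa)\gamma(M)\le\gamma_D+b\kappa$, and

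$$(1-\kappa)\gamma(M)-b\kappa\le\gamma\le\gamma(M).\qquad\square$$

So computability is lost through the feasibility requirement (W), which distinguishes the least error bound from those earlier constants.

For a rational system, the existence of an error bound is decided as follows.

*Step 1.* Test the consistency of (5).

*Step 2.* Find $J$ and $K$ by solving $2m$ linear programs.

*Step 3.* Test (R). The real and imaginary parts of the minors are polynomials in $\cos\theta_j$ and $\sin\theta_j$, so Tarski's decision procedure applies.

*Remark.* The right-hand side in (1) is independent of $t$ throughout. Theorem 2.3 concerns the supremum norm and $d\ge2$; we do not determine the set of values for $d=1$.

## 3. Proof of Theorem 2.1

By taking relative interior points, we find $\xi,\zeta\in\mathbb R^n$ and $\mu>0$ with

$$A_J\xi=c_J,\quad A_{I\setminus J}\,\xi\le c_{I\setminus J}-\mu,\qquad A_K\zeta=0,\quad A_{I\setminus K}\,\zeta\le-1. \tag{6}$$

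Since $\xi+\zeta$ solves (5), we have $J\subset K$.

In this section $G$ stands for $J$ or $K$. Suppose that $h\in\mathbb R^n$ and $A_Gh\le0$. For small $\varepsilon>0$, the point $\xi+\varepsilon h$ (if $G=J$) or $\zeta+\varepsilon h$ (if $G=K$) solves the finite system defining $G$. Hence $A_Gh=0$. By Stiemke's theorem of the alternative, there is $\alpha\in\mathbb R^G$ such that

$$\alpha_i>0\quad(i\in G),\qquad \alpha^T\hat A_G(0)=0. \tag{7}$$

The letters $C,C_1,C_2$ denote positive constants depending only on the system.

**LEMMA 3.1.** *Suppose that $\hat A_G$ has constant rank. Then for each $x\in E$ there is $w\in E$ with $A_Gw=0$ and $\|x-w\|\le C\|[A_Gx]_+\|$.*

*Proof.* Write $B=\hat A_G$; we may assume that $B\ne0$. By constant rank and periodicity, the nonzero eigenvalues of $B^*B$ lie in a fixed compact subinterval of $(0,\infty)$. Integrating around this interval in the right half-plane gives the Moore–Penrose inverse

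$$B^+=\frac1{2\pi i}\oint z^{-1}(z-B^*B)^{-1}B^*\,dz.$$

Thus $B^+$ is smooth and periodic, and $B^+(-\theta)=\overline{B^+(\theta)}$. Its Fourier coefficients are therefore real and rapidly decreasing. They define, as in (1), an operator $T$ which is bounded in the supremum norm. Products of symbols correspond to compositions, so $A_GTA_G=A_G$.

Put $v=A_Gx$ and $w=x-Tv$. Then $A_Gw=0$, and it remains to prove that

$$\|v\|\le C\|[v]_+\|. \tag{8}$$

We construct a relation with positive coefficients among the values of $v$; see [6] for related results on polynomial modules. Write

$$Y(\theta):=\alpha^T(\mathrm{Id}-BB^+)(\theta)=\sum_sY_se^{i\langle s,\theta\rangle}.$$

The rows $Y_s$ are real and rapidly decreasing, and $\sum_sY_s=\alpha^T$ by (7). Since $YB=0$, we have $\sum_sY_sv(t+s)=0$ for all $t$.

For $\eta>0$, put $k(t)=(1+\eta|t|)^{-d-1}$ and $Z_t=\sum_sk(t-s)Y_s$. The family $(Z_t)$ is absolutely summable, and

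$$\sum_tZ_t\,v(t_0+t)=0\qquad\forall t_0.$$

Each entry of $Z_t/k(t)-\alpha^T$ has absolute value at most

$$\sum_s|Y_s|\big((1+\eta|s|)^{d+1}-1\big).$$

This bound is independent of $t$ and tends to $0$ with $\eta$. Fix $\eta$ so small that every entry of every $Z_t$ is positive. Then

$$Z_0[-v(t_0)]_+\le\sum_tZ_t[v(t_0+t)]_+\le C\|[v]_+\|,$$

which proves (8). □

**LEMMA 3.2.** *Property (R) implies that $\tau_*<\infty$.*

*Proof.* Let $x\in E$ with $\delta:=\phi(x)>0$. Lemma 3.1 with $G=K$ gives $w$ with $A_Kw=0$ and $\|x-w\|\le C(1+\delta)$. Hence $Aw\le C_1(1+\delta)$. By (6) and $J\subset K$, the point $y=\xi+w+C_1(1+\delta)\zeta$ satisfies

$$A_Jy=c_J,\qquad A_{I\setminus J}\,y\le c_{I\setminus J}-\mu,\qquad\|x-y\|\le C(1+\delta).$$

Now apply Lemma 3.1 with $G=J$ to $x-y$. Since $A_J(x-y)\le\delta$, we obtain $x'$ with $A_Jx'=c_J$ and $\|x-x'\|\le C\delta$. In particular, $\phi(x')\le C_2\delta$. Put

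$$x''=x'+\frac{C_2\delta}{\mu+C_2\delta}\,(y-x').$$

Then $x''\in S$. As $(1+\delta)/(\mu+C_2\delta)$ is bounded, $\|x''-x'\|\le C\delta$. □

The next lemma shows that an error bound allows corrections which decay exponentially away from the violated inequalities.

**LEMMA 3.3.** *Suppose that $\tau_*\le\tau<\infty$. Choose $\eta>0$ such that*

$$\beta:=\sum_s|A_s|(e^{\eta|s|}-1)<\frac1{10\tau}.$$

*Then for each $N$ and $x\in E_N$ there is $y\in S_N$ with*

$$|x(t)-y(t)|\le2\tau\sum_se^{-\eta|s|}\,\big|[Ax-c]_+(t+s)\big|\qquad\forall t. \tag{9}$$

*Consequently, $\tau_p(N)\le2n\tau\sum_se^{-\eta|s|}$ for all $p$ and $N$.*

*Proof.* Fix $N$. Call a positive $N$-periodic function $\rho$ a *weight* if $\rho(t+s)\le e^{\eta|s|}\rho(t)$ for all $s,t$. Put $\|x\|_\rho=\|x/\rho\|$. Let $T(\rho)$ be the least constant such that

$$\operatorname{dist}_\rho(x,S_N)\le T(\rho)\|[Ax-c]_+\|_\rho\qquad\forall x\in E_N.$$

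It is finite by Hoffman's theorem, and $T(1)\le\tau$ by (4). We claim that $T(\rho)<2\tau$ for every weight.

For $y\in S_N$, let $A^y$ consist of the rows $(i,t)$ active at $y$, and let $C_y=\{h\in E_N:A^yh\le0\}$. Apply the error bound to $y+\varepsilon h$ with small $\varepsilon>0$. Since $S_N\subset y+C_y$, this gives

$$\operatorname{dist}_\rho(h,C_y)\le T(\rho)\|[A^yh]_+\|_\rho\qquad\forall h\in E_N. \tag{10}$$

The definition of a weight also gives

$$\|A(\rho g)/\rho-Ag\|\le\beta\|g\|\qquad\forall g\in E_N. \tag{11}$$

Write $T=T(\rho)$. Let $x\in E_N\setminus S_N$, let $y$ be a nearest point of $S_N$ for $\|\cdot\|_\rho$, and put

$$h=(x-y)/\|[Ax-c]_+\|_\rho.$$

The sets $S_N$ and $y+C_y$ agree near $y$. By convexity, $y$ is also a nearest point of $y+C_y$. Hence

$$\operatorname{dist}_\rho(h,C_y)=\|h\|_\rho\le T,\qquad A^yh\le\rho.$$

Put $g=h/\rho$, and let $g'$ be a nearest point of $C_y$ to $g$ in the unweighted norm. By (11), $A^yg\le1+\beta T$. So (10), for the weight $1$, gives $\|g-g'\|\le\tau(1+\beta T)$. Since $0\in C_y$, we also have $\|g'\|\le2T$. By (11) again, $A^y(\rho g')\le2\beta T\rho$. Thus (10) yields

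$$\|h\|_\rho\le\|g-g'\|+\operatorname{dist}_\rho(\rho g',C_y)\le\tau(1+\beta T)+2\beta T^2.$$

Taking the supremum over $x$, we get $T\le\tau(1+\beta T)+2\beta T^2$. The choice of $\beta$ excludes $T=2\tau$.

For $0\le\kappa\le1$, the function $\rho^\kappa$ is a weight. The number $T(\rho^\kappa)$ is continuous in $\kappa$, because the norms for nearby values of $\kappa$ differ by factors close to $1$. It is at most $\tau$ at $\kappa=0$ and never equals $2\tau$. This proves the claim.

For $x\notin S_N$, the sum in (9) is a weight $\rho$ with $\|[Ax-c]_+\|_\rho\le1$. So (9) follows from the claim. Minkowski's inequality then gives the bound on $\tau_p(N)$. □

**LEMMA 3.4.** *Suppose that the rank of $\hat A_G$ is not constant. Then there is $a>0$ such that $\tau_p(N)\ge aN$ for all $p$ and all sufficiently large $N$.*

*Proof.* Let $k$ be the largest rank of $B=\hat A_G$, and let the rank at $\theta_0$ be smaller. Some minor of order $k$ is a nonzero trigonometric polynomial, say of degree at most $l$ in each variable. It cannot vanish on a product of $d$ sets each having $2l+1$ points distinct modulo $2\pi$.

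Hence, for large $N$, there is $\theta\in(2\pi/N)\mathbb Z^d$ with $|\theta-\theta_0|\le C/N$ and $\operatorname{rank}B(\theta)=k$. The $k$th singular value $\sigma$ of $B(\theta)$ satisfies $0<\sigma\le C/N$. Take Euclidean unit vectors $u,v$ with $B(\theta)u=\sigma v$ and $B(\theta)^*v=\sigma u$. Summing over one period, define

$$\Lambda(x):=N^{-d}\sum_te^{-i\langle t,\theta\rangle}u^*x(t)=\sigma^{-1}N^{-d}\sum_te^{-i\langle t,\theta\rangle}v^*(A_Gx)(t). \tag{12}$$

Then $|\Lambda(x)|\le\sqrt n\,N^{-d/p}\|x\|_p$ on $E_N$. Either the real or the imaginary part of $t\mapsto ue^{i\langle t,\theta\rangle}$ is a function $g\in E_N$ with $|\Lambda(g)|\ge1/2$ and $\|A_Gg\|\le\sigma$.

Suppose that $G=J$. Take $x=\xi+\kappa g$, with $\kappa>0$ so small that the rows outside $J$ hold. If $y\in S_N$, its mean solves (5). So the nonnegative function $c_J-A_Jy$ has mean zero and therefore vanishes. By (12), $|\Lambda(x-y)|\ge\kappa/2$.

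Suppose that $G=K$. Take $x=\xi+\kappa(g+\|Ag\|\zeta)$ with any $\kappa>0$; the rows outside $K$ hold by (6). If $y\in S_N$, the function $c_K-A_Ky$ is nonnegative, and by (7) the mean of $\alpha^T(c_K-A_Ky)$ is $\alpha^Tc_K$. Hence $A_Ky$, and with it $\Lambda(y)$, is bounded on $S_N$. Since $\Lambda(\zeta)=0$, we get $|\Lambda(x-y)|\ge\kappa/2-C_N$, with $C_N$ independent of $y$ and $\kappa$.

In both cases $\|[Ax-c]_+\|_p\le mN^{d/p}\kappa\sigma$. Letting $\kappa\to\infty$ in the second case, we conclude that $\tau_p(N)\ge1/(2m\sqrt n\,\sigma)$. □

*The Proof of Theorem 2.1.* Lemma 3.2 shows that (b) implies (a), and Lemma 3.3 shows that (a) implies (c). If (b) fails, Lemma 3.4 gives the linear lower bound, and so (c) fails. □

## 4. Proof of Theorem 2.3

Fix $\omega\in(0,1)$ which is the infimum of a computable sequence of rationals. We construct a rational system with $\tau_*=12/(5+\omega)$. Each binary word will give a valid inequality whose norm records the value of the word. That inequality will influence $\tau_*$ only if a Turing machine eventually approves the word.

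For a binary word $u=u_1\dots u_l$ ($l\ge0$), put $\operatorname{val}(u)=\sum_k2^{-k}u_k$. The words of value greater than $\omega$ can be listed effectively as $w^1,w^2,\dots$, and $\inf_j\operatorname{val}(w^j)=\omega$. Two words *agree* if one is a prefix of the other. Call $u$ *admissible* if it agrees with some $w^j$. In that case

$$\operatorname{val}(u)+2^{-l}\ge\omega. \tag{13}$$

Take a deterministic Turing machine with one two-way tape, which starts at cell $0$ of a blank tape and runs forever. We arrange that its head is at cell $0$ in a distinguished *signal state* exactly at times $1\le T_1<T_2<\cdots$. At time $T_j$, a separate output track shows $w^j$ in cells $1,2,\dots$ and is otherwise blank.

Let $Q$ be the finite set of cell contents, which include the state when the head is present. Let $q_0\in Q$ be the initial content of cell $0$, and let $\square$ be the blank content. The next content of a cell is a function $f:Q^3\to Q$ of that cell and its two neighbours.

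Write $(k,T)$ for $ke_1+Te_2\in\mathbb Z^d$. We use the labels $O,U_+,U_-,B_0,B_1,M,F$ and $P_q$ ($q\in Q$). An *atom* $X(t)$ is a label $X$ placed at a site $t$. Atoms are derived by the following rules, valid for all $t$ and for $a=0,1$. A list of conclusions stands for separate rules.

1. $O(t)\Rightarrow P_{q_0}(t),\ U_+(t+e_1),\ U_-(t-e_1)$.
2. $U_\pm(t)\Rightarrow P_\square(t),\ U_\pm(t\pm e_1)$.
3. $P_q(t-e_1),\ P_{q'}(t),\ P_{q''}(t+e_1)\Rightarrow P_{f(q,q',q'')}(t+e_2)$.
4. $B_a(t)\Rightarrow B_a(t+e_2)$.
5. $B_a(t),\ P_q(t)\Rightarrow M(t)$, if $q$ shows the output digit $1-a$.
6. $M(t)\Rightarrow M(t-e_1),\ F(t)$.
7. $P_q(t)\Rightarrow F(t)$, if $q$ does not contain the head in the signal state.

For a word $u$ of length $l$, put $\mathcal H_u=\{O(0,0)\}\cup\{B_{u_k}(k,0):1\le k\le l\}$.

**LEMMA 4.1.** *Let $T\ge1$. The atom $F(0,T)$ cannot be derived from $\mathcal H_u$ if $T=T_j$ for some $w^j$ agreeing with $u$. In every other case it has a derivation of depth at most $7T$ from $O(0,0)$ and the atoms $B_{u_k}(k,0)\in\mathcal H_u$ with $k\le T$.*

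*Proof.* Rules 1–3 derive $P_q(k,T)$ exactly when $q$ is the content of cell $k$ at time $T\ge0$. By induction on $T$, depth $|k|+2T+1$ suffices. Rule 4 copies $u$ to each later row.

Hence $M(0,T)$ is derivable exactly when some cell $k\in\{1,\dots,l\}$ shows the digit $1-u_k$ at time $T$. The head must have visited that cell, so $k\le T$, and $F(0,T)$ then has depth at most $4T+3\le7T$. The only other way to derive $F(0,T)$ is Rule 7. It applies exactly when $T$ is none of the $T_j$, and needs depth at most $2T+2$. □

The unknowns of our system are scalar functions $y$, $v$ and $x_X$, one for each label $X$. A rule with premises $X_i(t+s_i)$ and conclusion $X(t+s)$ contributes the second inequality in (14). With $\lambda=6^{-8}$, the system is

$$x_X(t)\ge0,\qquad x_X(t+s)\le2\sum_ix_{X_i}(t+s_i), \tag{14}$$

$$y(t)\le\lambda\big(x_F(t+e_2)+y(t+e_2)\big), \tag{15}$$

$$0\le v(t)\le\tfrac{1+a}4\,x_{B_a}(t+e_1)+\tfrac12v(t+e_1)\qquad(a=0,1), \tag{16}$$

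$$\tfrac14\big(y(t)-x_O(t)-v(t)\big)\le0. \tag{17}$$

Violations are measured with the inequalities scaled as written. The system is rational and homogeneous. It holds strictly at the constant point $x_X=1$, $y=-1$, $v=1/4$.

For a word $u$ of length $l$, define

$$V_u(t)=\sum_{k=1}^l2^{-k-1}(1+u_k)\,x_{B_{u_k}}(t+ke_1)+2^{-l}v(t+le_1),\qquad \ell_u=x_O-y+V_u.$$

The empty word gives $V_\emptyset=v$, and

$$V_{au}(t)=\tfrac{1+a}4\,x_{B_a}(t+e_1)+\tfrac12V_u(t+e_1). \tag{18}$$

If (16) and (17) are violated by at most $\delta\ge0$, induction on $l$ gives

$$V_u\ge v-2\delta,\qquad \ell_u\ge-6\delta. \tag{19}$$

The norm of the functional $\ell_u(t)$ is the sum of the absolute values of its coefficients, namely

$$n_u=\tfrac12\big(5+\operatorname{val}(u)+2^{-l}\big). \tag{20}$$

**LEMMA 4.2.** *Suppose that bounded functions $x,y,v$ satisfy (14), (15) and $v\ge0$. Then $\ell_u\ge0$ for every word $u$ which is not admissible.*

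*Proof.* By translation invariance it suffices to consider $t=0$. Put

$$b=x_O(0)+\sum_{k=1}^l2^{-k-1}x_{B_{u_k}}(k,0).$$

A rule has at most three premises. So, by (14), the value of its conclusion is at most six times the largest value of a premise. Lemma 4.1 therefore gives $x_F(0,T)\le6^{7T}2^{T+1}b$ for all $T\ge1$. Iterating (15) and using the boundedness of $y$, we obtain

$$y(0)\le\sum_{T\ge1}\lambda^Tx_F(0,T)\le2b\sum_{T\ge1}3^{-T}=b.$$

Hence $\ell_u(0)\ge b-y(0)\ge0$. □

**LEMMA 4.3.** *The least error bound of (14)–(17) is $12/(5+\omega)$.*

*Proof.* Suppose that $(x,y,v)$ violates each inequality by at most $\delta$. Put $\kappa=12\delta/(5+\omega)$, so that $\kappa\ge2\delta$. The functions $x'=x+\kappa$ and $y'=y-\kappa$ satisfy (14) and (15), and $v+\kappa\ge0$.

Let $V'_u$ and $\ell'_u$ be the values of $V_u$ and $\ell_u$ at $(x',y',v+\kappa)$. If $u$ is admissible, then (13), (19) and (20) give

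$$\ell'_u=\ell_u+\kappa n_u\ge-6\delta+\kappa(5+\omega)/2=0.$$

If $u$ is not admissible, then $\ell'_u\ge0$ by Lemma 4.2.

Define $v'=\inf_uV'_u$, the infimum being taken pointwise over all finite words. Then $v'\ge0$, and (18) shows that $(x',v')$ satisfies (16). Also $x'_O-y'+v'=\inf_u\ell'_u\ge0$, which is (17). Finally, (19) and the empty word give

$$v-2\delta\le v'\le v+\kappa.$$

Thus $(x',y',v')$ is a solution within distance $\kappa$ of $(x,y,v)$, and $\tau_*\le12/(5+\omega)$.

For the reverse inequality, let $u$ be an admissible word of length $l\ge1$. Put $x_X(t)=0$ if $X(t)$ belongs to or is derivable from $\mathcal H_u$, and $x_X(t)=1$ otherwise. Then (14) holds. The function

$$y(t)=\sum_{T\ge1}\lambda^Tx_F(t+Te_2)$$

satisfies (15) and takes values in $[0,1]$. By Lemma 4.1, $y(0)>0$. Put

$$\delta=\frac{y(0)}{6-2^{1-l}},\qquad v(k,0)=2\delta(1-2^{k-l})\quad(0\le k\le l),$$

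and $v=0$ elsewhere.

Since $v(t)-\frac12v(t+e_1)\le\delta$, the inequalities (16) are violated by at most $\delta$. Inequality (17) is violated by exactly $\delta$ at $t=0$. It holds at every other site, where $x_O=1$. So $\phi=\delta$ at this point.

Moreover, $\ell_u(0)=-y(0)$ here, whereas $\ell_u(0)\ge0$ on $S$ by (19). The distance to $S$ is therefore at least $y(0)/n_u$, and

$$\tau_*\ge\frac{2(6-2^{1-l})}{5+\operatorname{val}(u)+2^{-l}}.$$

Take for $u$ the word $w^j$ followed by zeros. Let $l\to\infty$, and then take the supremum over $j$. This gives $\tau_*\ge12/(5+\omega)$. □

*The Proof of Theorem 2.3.* For a rational system, $\tau_\infty(N)$ is zero if $S_N=E_N$. Otherwise it is given by (3), where each $\gamma_D$ is the value of a rational linear program. So $(\tau_\infty(N))$ is a computable sequence of rationals, and a finite $\tau_*$ is left-c.e. by Theorem 2.2.

Conversely, let $\tau>0$ be left-c.e. Choose a rational $q$ with $5<q/\tau<6$. Then $\omega=q/\tau-5$ is the infimum of a computable sequence of rationals. Lemma 4.3 gives a system with least error bound $12\tau/q$. Multiplying every inequality by $12/q$ changes this bound to $\tau$. □

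## 5. Proof of Theorem 2.4

On $\mathbb Z$ there is no room for the tape used in Section 4. We store the computation in real coordinates instead, and use linear programming duality to enforce it.

A two-counter machine starts with both counters equal to zero. At each step, according to its state and to which counters vanish, it selects a new state and changes each counter by $-1$, $0$ or $1$, keeping it nonnegative. A halted machine stays in its halting state. We write $\mathbf 1$ for a vector of ones.

**LEMMA 5.1.** *From such a machine one can compute a rational $\nu\times\nu$ matrix $W$ with $|W|,|W^T|\le1/2$, a rational vector $z_0\in[0,1]^\nu$ and an index $h$ with the following property. For the sequence $z_{k+1}=[Wz_k]_+$, the machine halts if and only if $(z_k)_h>0$ for some $k$.*

*Proof.* Encode a configuration by a coordinate equal to $1$, the indicators $s_i$ of the states, and the numbers $r_j=2^{-n_j}$, where $n_1,n_2$ are the counters. One step of the machine is carried out in four stages.

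1. Append $o_j=[2r_j-1]_+$, the indicator of $n_j=0$.
2. For each state and each pattern of vanishing counters, append its indicator $\chi=[s_i+o'_1+o'_2-2]_+$, where $o'_j$ is $o_j$ or $1-o_j$.
3. Append the products $\chi r_j=[\chi+r_j-1]_+$.
4. Output the code of the next configuration. It is a linear function of $1$, the $\chi$ and the $\chi r_j$, with nonnegative rational coefficients.

All coordinates are nonnegative, and one of them equals $1$. So each stage has the form $z\mapsto[W_jz]_+$. Arrange $W_1,\dots,W_4$ in a block-cyclic matrix $W$. Let $z_0$ have the initial code in its first block and zeros elsewhere, and let $h$ index the halting state in the first block. Finally, divide $W$ by a large integer. This only multiplies each $z_k$ by a positive number. □

For $f\in[1/2,1]^\nu$, put $\Gamma(f)=\sum_{k\ge0}2^{-k}\langle f,z_k\rangle$. Consider the inequalities

$$z(k)\ge0,\qquad z(k+1)\ge Wz(k), \tag{21}$$

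$$0\le y(k)\le f+\tfrac12W^Ty(k+1). \tag{22}$$

**LEMMA 5.2.** *For bounded sequences indexed by $k\ge0$, the following statements hold.*

(i) *If $y$ satisfies (22), then $\langle z_0,y(0)\rangle\le\Gamma(f)$. Equality holds for some such $y$ with $\|y\|\le4/3$.*

(ii) *If $z$ satisfies (21), $q\ge0$ and $z(0)+q\ge z_0$, then*

$$\sum_{k\ge0}2^{-k}\langle f,z(k)\rangle+2\langle\mathbf 1,q\rangle\ge\Gamma(f).$$

*Proof.* From (21) and (22),

$$\begin{aligned}\langle z(k),y(k)\rangle&\le\langle f,z(k)\rangle+\tfrac12\langle Wz(k),y(k+1)\rangle\\&\le\langle f,z(k)\rangle+\tfrac12\langle z(k+1),y(k+1)\rangle.\end{aligned} \tag{23}$$

Hence $\langle z(0),y(0)\rangle\le\sum_k2^{-k}\langle f,z(k)\rangle$. The choice $z(k)=z_k$ gives the inequality in (i).

Let $D_k$ be the coordinate projection onto the support of $z_k$. The equations

$$y(k)=D_k\big(f+\tfrac12W^Ty(k+1)\big)$$

define a contraction of ratio at most $1/4$ on bounded sequences. Its fixed point has $\|y\|\le4/3$. The vector in parentheses is at least $1/2-1/3>0$, so (22) holds. For this $y$ and $z(k)=z_k$, both inequalities in (23) are equalities. This completes (i).

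The same $y$ gives (ii), because

$$\Gamma(f)=\langle z_0,y(0)\rangle\le\langle z(0),y(0)\rangle+2\langle\mathbf 1,q\rangle.\qquad\square$$

*The Proof of Theorem 2.4.* Let $f$ have $h$th coordinate $1/2$ and all other coordinates $1$, and put $b=2\nu+2$. Let $\Sigma_0$ be the following system on $\mathbb Z$, in the unknown $x=(z,q,y,v)$ with values in $\mathbb R^{3\nu+1}$:

$$z(t)\ge0,\qquad z(t+1)\ge Wz(t),\qquad q(t)\ge0,\qquad z(t)+q(t)\ge z_0,$$

$$0\le y(t)\le\mathbf 1+\tfrac12W^Ty(t+1),\qquad v(t)\ge\langle f,z(t)\rangle+\tfrac12v(t+1),\qquad -b\le x(t)\le b.$$

The constant $\xi=(\mathbf 1,\mathbf 1,\frac12\mathbf 1,2\nu+1)$ satisfies every inequality with slack at least $1/4$. If $x$ violates $\Sigma_0$ by at most $\delta$, then $\|x-\xi\|\le2b+\delta$, and

$$x+\frac{\delta}{\delta+1/4}\,(\xi-x)$$

is a solution within $8b\delta$ of $x$. By Lemma 3.3, we can therefore compute an integer $C_0\ge1$ which bounds all the numbers $\tau_p(N)$ of $\Sigma_0$.

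Define

$$g_x(t)=v(t)+2\langle\mathbf 1,q(t)\rangle-\langle z_0,y(t)\rangle.$$

A solution of $\Sigma_0$ satisfies $v(t)\ge\sum_{k\ge0}2^{-k}\langle f,z(t+k)\rangle$. Apply Lemma 5.2(ii) for $f$ and Lemma 5.2(i) for $\mathbf 1$. This gives

$$g_x(t)\ge\Gamma(f)-\Gamma(\mathbf 1)=-\tfrac12\sum_{k\ge0}2^{-k}(z_k)_h. \tag{24}$$

Equality is attained at $t=0$ by the following solution. For $t\ge0$, take $z(t)=z_t$ and the extremal sequence $y$ of Lemma 5.2(i) for $\mathbf 1$. For $t<0$, take $z(t)=y(t)=0$. Put $q(0)=0$, $q(t)=\mathbf 1$ for $t\ne0$, and $v(t)=\sum_{k\ge0}2^{-k}\langle f,z(t+k)\rangle$.

Let $\Sigma$ be $\Sigma_0$ together with

$$-\varepsilon g_x(t)\le0\quad(t\in\mathbb Z),\qquad\text{where }\ \varepsilon=\frac1{(3\nu+1)C_0L}.$$

The constant $\xi$ satisfies $\Sigma$ strictly, so $J=\emptyset$. The bounds on $x$ give $K=I$ and full column rank of $\hat A_K$. Thus $\Sigma$ has property (R).

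If the machine never halts, (24) shows that $\Sigma$ and $\Sigma_0$ have the same solutions. Adding rows cannot decrease a residual, so $\tau_p(N)\le C_0$ for $\Sigma$.

If the machine halts, $\Sigma_0$ has a solution with $g_x(0)<0$. By Theorem 2.2, it has an $N$-periodic solution $x$ with this property, for some $N$. The residual of $x$ in $\Sigma$ is $\varepsilon[-g_x]_+\ne0$. For any $N$-periodic solution $x'$ of $\Sigma$,

$$[-g_x(t)]_+\le|g_x(t)-g_{x'}(t)|\le(3\nu+1)\,|x(t)-x'(t)|.$$

Hence $\tau_p(N)\ge1/((3\nu+1)\varepsilon)=C_0L$ for every $p$.

Multiplying all inequalities of $\Sigma$ by $C_0$ gives the required system. □
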